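\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bm}{\mathbf}
\newcommand{\cm}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ex}{\epsilon/(1+\epsilon)}
\newcommand{\sn}[1]{\|#1\|_{[s]}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\ga}{\boldsymbol{\gamma}}

\title{Memory-Optimal and Tail-Adaptive Estimation\\ for Tensor Models under Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a low-rank tensor can be estimated from heavy-tailed data when memory is limited. Consider regression on a tensor with $P$ entries, where the covariates have unknown covariance and $2+2\lambda$ moments, and the noise has $1+\epsilon$ moments. We give a robust gradient method that starts from zero, reads each of $n$ observations once, uses memory $s$, and has error $(P/(sn))^{\epsilon/(1+\epsilon)}$, up to logarithmic factors. The memory can be as small as the Tucker factors themselves, and the method does not know $\epsilon$, $\lambda$ or the noise level. For scalar responses we prove a matching lower bound, with no computational conjecture. Once the signal exceeds this error level, the same method attains the faster rate in which $P/s$ is replaced by the number of free parameters, with a constant given by a local moment. This removes the warm start, the condition number of the tensor and the tail-dependent tuning from the theorem of Zhang, Wang, Li and Sun.
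\end{abstract}

\section{Introduction}

\subsection{Low-Rank Tensor Modeling with Limited Memory}

A tensor with $P=p_1\cdots p_d$ entries and Tucker ranks $(r_1,\dots,r_d)$ is described by $\deff=\sum_kp_kr_k+\prod_kr_k$ numbers. Low-rank models therefore promise two savings, one in sample size and one in storage. Both matter in imaging, finance and sensor networks, where the data are also often heavy-tailed.

Zhang, Wang, Li and Sun \cite{ZWLS} made gradient descent on the Tucker factors robust by truncating the gradient entrywise. For tensor linear regression with $2+2\lambda$ covariate moments and $1+\epsilon$ noise moments, their main theorem bounds the Frobenius error by a multiple of
\begin{equation}\label{eq:old}
\kappa^2\alpha_x^{-1}M_{\mathrm{eff},1+\epsilon,\delta}^{1/(1+\epsilon)}\,\deff^{1/2}\,(\log\bar p/n)^{\ex}.
\end{equation}
Here $\kappa$ is the condition number of the tensor, $\alpha_x$ is a lower bound on the covariance, $M_{\mathrm{eff},1+\epsilon,\delta}$ is a local moment, and $\bar p=\max_kp_k$. The theorem assumes a starting point near the truth. The initializer that supplies this point solves a convex program in $P$ variables, and for scalar responses its guarantee needs $n\gtrsim P^{(1+\epsilon)/(2\epsilon)}$. The complete procedure thus loses both savings. In addition, its truncation level depends on $\epsilon$ and on the unknown moments.

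This article finds the best accuracy that is possible in this model with a given amount of memory. Our contributions are the following.
\begin{itemize}
\item[1.] We give a one-pass method that needs no initializer, no signal strength and no knowledge of the tails. With memory $s$, its error is $(P/(sn))^{\ex}$ up to logarithms. It covers tensor responses and general losses.
\item[2.] We prove that this rate is minimax optimal for scalar responses, up to logarithms. For a $p\times\cdots\times p$ tensor, this holds for every $\epsilon\in(0,1]$ and every $p\le s\le p^{\lfloor d/2\rfloor}$.
\item[3.] When the signal exceeds this level, the same method reaches the rate $(\deff/n)^{\ex}$ up to logarithms. The bound is free of $\kappa$, and it involves a local moment whose radius tends to zero.
\end{itemize}

The main difficulty is that compression and truncation interfere with each other. A sketch of the gradient contains only a tiny part of the signal, and truncating after sketching creates a bias that can hide it. Truncating the norm before sketching has small bias, but it can leave a very large variance in a few directions. We solve this by learning a rejection rule inside one sketch, showing that it controls the variance of the \emph{unsketched} gradient, and then searching for the signal in independent sketches.

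Section \ref{sec:2} presents the method and its global convergence. Section \ref{sec:3} treats tensor linear regression and the lower bound. Section \ref{sec:4} lists what remains open. All proofs are in the appendices.

\subsection{Related Literature}

Our starting point is the work on nonconvex tensor estimation. The correlated gradient condition comes from \cite{HWZ}, and robust gradient descent from \cite{PSBR,ZWLS}. Enlarging the rank to obtain global convergence is an idea from projected gradient methods \cite{JTK,CRY}. Our local step is a robust form of the Gauss--Newton step of \cite{LZ}. Online tensor methods that start from an initial estimate are analyzed in \cite{LCCX,WSZ}.

For noise without a variance, the minimax rate in dimension $D$ is $(D/n)^{\ex}$, both for means \cite{CTBJ} and for vector regression \cite{TLSJ}; see also \cite{SZF}. The method of \cite{TLSJ} adapts to $\epsilon$. These results have neither rank nor memory constraints. Our rejection rule uses the trace potential of the streaming filters of Diakonikolas, Kane, Pensia and Pittas \cite{DKPP22,DKPP23}; see also \cite{JLT}. Those filters store vectors of the ambient dimension, which we cannot afford. We combine them with stable-rank sketching \cite{CNW}, the noisy power method \cite{HP} and randomized range finding \cite{HMT}.

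On memory, the closest result is that of Dudeja and Hsu \cite{DH}. For rank-one asymmetric tensor PCA with Gaussian noise at constant signal level, they show that the product of samples, passes and memory must be about $p^d$ at least. A low-memory gradient method for asymmetric tensor PCA is given in \cite{DLF}. Our lower bound combines the hidden-coordinate argument of \cite{Sha,SD,BGMNW} with the rare-event construction of \cite{DLLO}. Table \ref{tab} compares our guarantee with that of \cite{ZWLS}.

\begin{table}[ht]
\centering
\caption{Scalar response and no warm start, with $p_k=p$ and $p\le s\le p^{\lfloor d/2\rfloor}$. Ranks, moments and signal strength are fixed, and logarithms are omitted.}\label{tab}
\small
\begin{tabular}{lcccc}
\toprule
Method & Memory & Sample size & Error & Uses $\epsilon$\\
\midrule
\cite{ZWLS} with its initializer & $\ge p^d$ & $\ge p^{d(1+\epsilon)/(2\epsilon)}$ & $\kappa^2p^{1/2}n^{-\ex}$ & yes\\
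Theorem \ref{thm:2} & $s$ & $p^d/s$ & $(p/n)^{\ex}$ & no\\
Any one-pass method (Theorem \ref{thm:3}) & $s$ & $\gtrsim p^d/s$ & &\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

As in \cite{ZWLS}, $\cm A_{(k)}$, $\times_k$, $\circ$ and $\langle\cdot,\cdot\rangle$ denote matricization, mode product, outer product and generalized inner product. Let $d\ge2$ and $\bar r=\max_kr_k$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{HOSVD}(\cdot)$ for the higher-order SVD truncated at ranks $(r_1,\dots,r_d)$.

Fix a nonempty proper set $I$ of modes and an integer $s$, and put
\[
P_1=\prod_{k\in I}p_k,\qquad P_2=P/P_1,\qquad 1\le s\le\min(P_1,P_2),\qquad N=P/s.
\]
Then $N\ge\max(P_1,P_2)\ge\max(\sqrt P,\bar p)$. If all $p_k=p$, any $s\le p^{\lfloor d/2\rfloor}$ can be used.

The letters $C,c$ denote positive constants that may change from line to line. Let $\ell=\lceil C\log(nP)\rceil$ for a large absolute $C$. The symbol $\Lambda$ denotes a quantity $(\bar r\chi\ell)^{C(d,q)}$, with $\chi$ and $q$ as in Assumption \ref{as:1}. It is polylogarithmic when $d,\bar r,\chi,q$ are fixed.

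\section{Methodology}\label{sec:2}

\subsection{Gradient Descent with Compressed Robust Gradients}

Let $z_1,\dots,z_n$ be i.i.d., let $\cm L(\cm A;z)$ be a loss, and let the target $\cm A^*$ have Tucker ranks at most $(r_1,\dots,r_d)$. The current observation is read-only input and is not counted as memory. Every average below is taken over fresh observations.

The algorithm has two subroutines. The first is the \emph{truncated mean} $\mathrm{TM}_\xi(g)$ of a random vector $g$ in a space of dimension at most $D$. Given $m$ copies of $g$, it averages
\begin{equation}\label{eq:tm}
g\cdot1\{\|g\|\le K_m\xi\sqrt D\},\qquad\text{where }K_m=m/(D+\ell\sqrt D).
\end{equation}
The second is Algorithm \ref{alg:2} in Section \ref{sec:2.3}. It has parameters $(K,\eta,\Gamma)$, and it returns one small subspace for each mode.

Algorithm \ref{alg:1} runs in $\ell$ epochs, each of which tries to halve an error bound $\varrho$. With the absolute constant $C_1$ of Proposition \ref{prop:1}, set
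\begin{gather*}
c_d=\frac1{2+2\sqrt d},\qquad T_0=\Big\lceil\frac\beta\alpha\log\frac2{c_d^2}\Big\rceil,\qquad\omega=\frac{c_d^2\alpha\varrho}{10d\bar r^{d/2}},\\
\Gamma=2\beta\varrho,\qquad\eta=\frac{\omega}{C_1\Gamma},\qquad\xi=\frac{\eta\Gamma}{\ell}.
\end{gather*}
The truncated means use the smallest $m$ with $K_m\ge K$. We take $K$ to be the largest integer for which an epoch is guaranteed to use at most $n/\ell$ observations. If there is no such $K\ge1$, the epoch is skipped.

\begin{algorithm}[ht]
\caption{One-pass robust gradient descent}\label{alg:1}
\begin{flushleft}
\textbf{input}: $\alpha,\beta,s$; $\cm A^{(0)}$ of ranks at most $(r_k)$, for example $0$; $\varrho_0\ge\|\cm A^{(0)}-\cm A^*\|_\F$\\
\textbf{for} $j=0$ to $\ell-1$\\
\hspace*{.7cm}$\varrho\gets\varrho_j:=2^{-j}\varrho_0$ and $\cm A\gets\cm A^{(j)}$\\
\hspace*{.7cm}\textbf{repeat} $T_0$ times\\
\hspace*{1.4cm}obtain $V_1,\dots,V_d$ from Algorithm \ref{alg:2} applied to $\nabla\cm L(\cm A;z)$\\
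\hspace*{1.4cm}add the column space of $\cm A_{(k)}$ to $V_k$, and let $\Pi$ project onto $V_1\otimes\cdots\otimes V_d$\\
\hspace*{1.4cm}$\cm A\gets\cm A-\beta^{-1}\mathrm{TM}_\xi(\Pi\nabla\cm L(\cm A;z))$\\
\hspace*{.7cm}$\cm A\gets\mathrm{HOSVD}(\cm A)$\\
\hspace*{.7cm}\textbf{if} $\|\cm A-\cm A^{(j)}\|_\F\le3\varrho/2$ \textbf{then} $\cm A^{(j+1)}\gets\cm A$ \textbf{else} $\cm A^{(j+1)}\gets\cm A^{(j)}$\\
\textbf{return} $\widehat{\cm A}=\cm A^{(\ell)}$
\end{flushleft}
\end{algorithm}

No parameter refers to the tails of the data. Epochs may fail once $\varrho$ falls below the unknown noise level, but the final test limits the harm they can do. This is a version of Lepski's method \cite{Lep}.

\subsection{Global Convergence Analysis}

Write $\cm G(\cm A)=\E\nabla\cm L(\cm A;z)$.

\begin{assumption}\label{as:1}
There are $0<\alpha\le\beta$, $\chi\ge\beta/\alpha$ and $q\in(1,2]$ such that the following hold for every $\cm A$, with $\Delta=\cm A-\cm A^*$.
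\begin{itemize}
\item[(a)] $\langle\cm G(\cm A),\Delta\rangle\ge\frac\alpha2\|\Delta\|_\F^2+\frac1{2\beta}\|\cm G(\cm A)\|_\F^2$.
\item[(b)] If $\Delta$ has all Tucker ranks at most $R$ and $\|\cm B\|_\F=1$, then
\[
\|\langle\nabla\cm L(\cm A;z)-\nabla\cm L(\cm A^*;z),\cm B\rangle\|_{L^q}\le\chi\alpha R^{d/2}\|\Delta\|_\F.
\]
\end{itemize}
\end{assumption}

Part (a) is the correlated gradient condition of \cite{ZWLS}. They impose it at the true ranks, whereas our proof uses it at ranks up to $\Lambda$. We measure the noise on a scale that does not single out any moment.

\begin{definition}[Regularity]
Let $K\ge1$ and $\xi>0$. A random vector or tensor $g$ is $(K,\xi)$-regular if, for every unit $u$,
\[
\E\min\Big\{\frac{\langle g,u\rangle^2}{K\xi^2},\frac{|\langle g,u\rangle|}{\xi}\Big\}\le1.
\]
Let $\xi_*(K)$ be the infimum of those $\xi$ for which $\nabla\cm L(\cm A^*;z)$ is $(K,\xi)$-regular.
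\end{definition}

If all unit marginals of $\nabla\cm L(\cm A^*;z)$ have $L^{1+\epsilon}$ norm at most $\nu$, then $\xi_*(K)\le\nu K^{-\ex}$ by Lemma \ref{lem:reg}(a).

\begin{theorem}\label{thm:1}
Suppose that Assumption \ref{as:1} holds and $n\ge\Lambda P/s$. With probability at least $1-(nP)^{-10}$, Algorithm \ref{alg:1} satisfies
\[
\|\widehat{\cm A}-\cm A^*\|_\F\le\frac\Lambda\alpha\,\xi_*\Big(\frac{sn}{\Lambda P}\Big)+\frac{\varrho_0}{(nP)^{10}}.
\]
It makes one pass and stores $\Lambda(s+\bar p)$ numbers. Given access to the entries of the gradient, it uses $\Lambda P$ operations per observation.
\end{theorem}

The bound involves no singular value of $\cm A^*$, and the ranks may be overestimated. Its last term is negligible even for a very crude choice of $\varrho_0$.

\subsection{Robust Gradient Estimation via Sketched Filtering}\label{sec:2.3}

An \emph{$(s,\theta)$-sketch} is a random matrix with $s'=\lceil Cs\ell^2/\theta^2\rceil$ independent rows. Each row is $1/\sqrt{s'}$ times a vector of $4\ell$-wise independent uniform signs, and is stored as a seed of $O(\ell^2)$ bits. For a random tensor $g$, let $g_{[I]}$ be its $P_1\times P_2$ matricization, and put
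\[
\bm H=\begin{pmatrix}0&g_{[I]}\\ g_{[I]}^\top&0\end{pmatrix}.
\]
In Algorithm \ref{alg:2}, every batch has $m=\lceil C\ell^3\eta^{-2}KN\rceil$ observations, $\xi=\eta\Gamma/\ell$, and $\ga$ is a new standard Gaussian vector in each round. Batch means are never stored as matrices. They are only applied to vectors.

\begin{algorithm}[ht]
\caption{Sketched filtering and subspace search}\label{alg:2}
\begin{enumerate}
\item \emph{Filter.} Draw an $(s,1/4)$-sketch $\bm S_0$ and set $w(g)=1\{\|g\|_\F\le K\xi\sqrt P\}$. Repeat $T_1=\lceil C\ell^2\rceil$ times: compute $\bm y=\bm B_\ell\cdots\bm B_1\ga$, where the $\bm B_i$ are batch means of $w\bm S_0\bm H^2\bm S_0^\top$, and set
\[
w(g)\gets w(g)\cdot1\{\|\bm H\bm S_0^\top\bm y\|\le2K\xi\sqrt N\|\bm y\|\}.
\]
\item \emph{Search.} Draw $(s,\eta^2)$-sketches $\bm S_1,\bm S_2$ and let $\bm W$ have no columns. Repeat $T_2=\lceil C\ell/\eta^2\rceil$ times: with $\Pi=\bm I-\bm W\bm W^\top$, compute $\bm y=\bm B_\ell\cdots\bm B_1\ga$, where $\bm B_i=\Pi\bm M_i^\top\bm M_i'\Pi$ and $\bm M_i,\bm M_i'$ are batch means of $w\bm S_2\bm H\bm S_1^\top$. If $\bm y\ne0$, append $\bm y/\|\bm y\|$ to $\bm W$.
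\item \emph{Extract.} Let $\bm Z$ be a batch mean of $w\bm H\bm S_1^\top\bm W$. For $k\in I$, reshape its first $P_1$ rows into a matrix $\bm F_k$ whose $p_k$ columns are indexed by mode $k$. For $k\notin I$, use its last $P_2$ rows. Accumulate only $\bm R_k\bm F_k$, where $\bm R_k$ is a $(1,\eta^2)$-sketch. Return the row space $V_k$ of $\bm R_k\bm F_k$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:1}
There are absolute constants $C$ and $C_1\ge14$ with the following property. Let $\eta\in(0,1]$ and $(\ell/\eta)^CKN\le n$. Algorithm \ref{alg:2} uses at most $(\ell/\eta)^CKN$ observations, and $\dim V_k\le C\ell^2\eta^{-4}$. If $g$ is $(K,\eta\Gamma/\ell)$-regular and $\|\E g\|_\F\le\Gamma$, then with probability at least $1-(nP)^Ce^{-\ell}$,
\[
|\langle\E g,\bm u_1\circ\cdots\circ\bm u_d\rangle|\le C_1\eta\Gamma
\]
for all unit vectors $\bm u_1,\dots,\bm u_d$ such that $\bm u_k\perp V_k$ for some $k$.
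\end{proposition}

The mean $\E g$ need not have low rank. This is what allows an unknown covariance in the next section.

\section{Applications to Tensor Models}\label{sec:3}

We consider the regression model of \cite{ZWLS}. For $0\le d_0\le d$, we observe i.i.d.\ pairs with
\begin{equation}\label{eq:model}
\cm Y_i=\langle\cm A^*,\cm X_i\rangle+\cm E_i,\qquad\E[\cm E_i\mid\cm X_i]=0,
\end{equation}
where $\cm X_i\in\mathbb R^{p_1\times\cdots\times p_{d_0}}$ and $\cm Y_i\in\mathbb R^{p_{d_0+1}\times\cdots\times p_d}$. The least squares loss has gradient $\cm X\circ(\langle\cm A,\cm X\rangle-\cm Y)$. Put $\us(\cm A)=\min_k\sigma_{r_k}(\cm A_{(k)})$ and $\us=\us(\cm A^*)$.

\subsection{Local Moments for Projected Gradients}

Let $\cm A$ have ranks $(r_1,\dots,r_d)$ and factor matrices $\bm U_k$. Its tangent space is
\[
\mathbb T(\cm A)=\Big\{\cm C\times_{k=1}^d\bm U_k+\sum_{k=1}^d\cm A\times_k\bm D_k:\ \cm C\in\mathbb R^{r_1\times\cdots\times r_d},\ \bm D_k\in\mathbb R^{p_k\times p_k}\Big\}.
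\]
This space has dimension at most $\deff$, and its elements have ranks at most $2\bar r$.

\begin{definition}[Global and local noise levels]
Given $\epsilon\in(0,1]$, let
\[
\nu=\sup_{\|\cm B\|_\F=1}\|\langle\cm X\circ\cm E,\cm B\rangle\|_{L^{1+\epsilon}}.
\]
Let $\nu_\delta\le\nu$ be the same supremum restricted to $\cm B\in\mathbb T(\cm A)$ with $\|\cm A-\cm A^*\|_\F\le\delta\us$.
\end{definition}

\subsection{Heavy-Tailed Tensor Linear Regression}

\begin{assumption}\label{as:2}
For some $\epsilon,\lambda\in(0,1]$:
\begin{itemize}
\item[(a)] the eigenvalues of $\E[\mathrm{vec}(\cm X)\mathrm{vec}(\cm X)^\top]$ lie in $[\alpha_x,\beta_x]$, where $\alpha_x>0$;
\item[(b)] $\E|\cm X\times_{j=1}^{d_0}\bm v_j^\top|^{2+2\lambda}\le M_x$ for all unit vectors $\bm v_j$;
\item[(c)] $\nu<\infty$.
\end{itemize}
\end{assumption}

This follows from Assumption 1 of \cite{ZWLS} at any positive radius, because the directions in their local moments span the whole space. If $\E[|\langle\cm E,\cm V\rangle|^{1+\epsilon}\mid\cm X]\le M_e$ for all unit $\cm V$, then $\nu\le\beta_x^{1/2}M_e^{1/(1+\epsilon)}$. From now on,
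\[
\alpha=\alpha_x,\qquad\beta=\beta_x,\qquad q=\frac{2+2\lambda}{2+\lambda},\qquad\chi=\frac{\max\{\beta_x,M_x^{1/(1+\lambda)}\}}{\alpha_x}.
\]

Near a strong signal, the subspace search is unnecessary. Put $a=4d\beta/(c_d\alpha)$, and call epoch $j$ \emph{local} if $\us(\cm A^{(j)})\ge2a\varrho_j$. In a local epoch, the inner loop of Algorithm \ref{alg:1} is replaced as follows. Let $\Pi$ project onto $\mathbb T(\cm A)$, and take $D=\deff$ and $\xi=c_d\alpha\varrho/112$. Compute $\widehat{\cm G}=\mathrm{TM}_\xi(\Pi\nabla\cm L(\cm A;z))$ from $\lfloor n/(2\ell)\rfloor$ observations. Starting from $\cm H_0=0$, use batches of size $\lfloor n/(2\ell T_0)\rfloor$ to iterate
\begin{equation}\label{eq:local}
\cm H_{t+1}=\cm H_t-\beta^{-1}\big\{\mathrm{TM}_\xi\big(\Pi(\cm X\circ\langle\cm H_t,\cm X\rangle)\big)-\widehat{\cm G}\big\}.
\end{equation}
Then set $\cm A\gets\cm A-\cm H_{T_0}$. The other epochs, called \emph{global}, are unchanged.

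\begin{theorem}\label{thm:2}
Suppose that model \eqref{eq:model} satisfies Assumption \ref{as:2}, and define
\[
\bar\varrho=\frac{\Lambda\nu}{\alpha_x}\Big(\frac P{sn}\Big)^{\ex},\qquad e_n=\frac1{\alpha_x}\Big(\frac{\ell(\deff+\ell^2)}n\Big)^{\ex}.
\]
The algorithm above makes one pass, stores $\Lambda(s+\bar p)$ numbers, and uses $\Lambda P$ operations per observation. It does not depend on $\epsilon,\lambda,M_x,\nu$ or $\us$. Each of the following holds with probability at least $1-(nP)^{-10}$, where $C_2$ depends only on $d$.
\begin{itemize}
\item[(a)] If $n\ge\Lambda P/s$, then $\|\widehat{\cm A}-\cm A^*\|_\F\le\bar\varrho+\varrho_0(nP)^{-10}$.
\item[(b)] If also $\us>\bar\varrho$, then with $\delta=C_2\nu e_n/\us$,
\begin{equation}\label{eq:fast}
\|\widehat{\cm A}-\cm A^*\|_\F\le4C_2\nu_\delta e_n+\varrho_0(nP)^{-10}.
\end{equation}
\item[(c)] If a warm start with $0<\varrho_0\le\us/(3a)$ is supplied, then \eqref{eq:fast} holds whenever $n\ge\Lambda\deff$.
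\end{itemize}
\end{theorem}

Take $p_k=p$, with fixed ranks, moments and signal strength. With memory about $p$, the size of the factors, the method needs about $p^{d-1}$ observations. With memory about $p^{\lfloor d/2\rfloor}$, it needs about $p^{\lceil d/2\rceil}$. Neither exponent depends on the tails. Even with a warm start, part (c) replaces the sample size $\bar p^{(1+\max(\lambda,\epsilon))/(2\lambda)}$ of \cite{ZWLS} by a nearly linear one.

\begin{remark}
For $\delta\le\delta'<1$, we have $\nu_\delta\le C(d,\bar r)M_{\mathrm{eff},1+\epsilon,\delta'}^{1/(1+\epsilon)}/\delta'$. Indeed, a tangent tensor is a sum of boundedly many orthogonal rank-one terms, in each of which all factors but one lie within angle $\arcsin\delta'$ of the true subspaces. The remaining factor is a combination of two such vectors with coefficients $O(1/\delta')$. For fixed ranks and a fixed radius $\delta'$, \eqref{eq:fast} therefore improves \eqref{eq:old} by the factor $\kappa^2\deff^{(1-\epsilon)/(2+2\epsilon)}$, up to logarithms. For very small $\delta'$, the coordinatewise moments in \eqref{eq:old} can be much smaller than $\nu_\delta$, and neither bound implies the other.
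\end{remark}

\subsection{Minimax Optimality under a Memory Constraint}

\begin{definition}[Memory-bounded estimator]\label{def:mem}
A $(T,b)$-estimator reads $z_1,\dots,z_n$ in order, $T$ times. It keeps a state of $b$ bits. At each step, the new state is an arbitrary function of the time, the old state, the current observation and a random seed that is independent of the data. The output is a function of the last state and the seed.
\end{definition}

Appendix \ref{app:D} shows that the estimator of Theorem \ref{thm:2} can be run as a $(1,\Lambda(s+\bar p))$-estimator.

\begin{theorem}\label{thm:3}
Let $d_0=d$, $P\ge4$, $\epsilon\in(0,1]$ and $\nu_0>0$. Let $\cm X$ have independent uniform $\pm1$ entries. For every $(T,b)$-estimator, there is a model \eqref{eq:model} with $\cm A^*$ of rank one, $\|\cm A^*\|_\F\le\nu_0$ and $\E[|\cm E|^{1+\epsilon}\mid\cm X]\le\nu_0^{1+\epsilon}$ such that, with probability at least $1/2$,
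\[
\|\widehat{\cm A}-\cm A^*\|_\F\ge\frac{\|\cm A^*\|_\F}2\ge\frac{\nu_0}{32}\min\Big\{1,\frac P{Tbn}\Big\}^{\ex}.
\]
\end{theorem}

In this model $\alpha_x=\beta_x=1$, $\chi\le\sqrt3$ and $\nu\le\nu_0$. Hence, for scalar responses, fixed ranks, $\bar p\le s\le\min(P_1,P_2)$ and $n\ge\Lambda P/s$, the one-pass minimax error with $\Lambda s$ bits is
\[
\nu\,\big(P/(sn)\big)^{\ex}
\]
up to logarithmic factors. Polylogarithmically many passes do not change this. The sample size in Theorem \ref{thm:2}(a) and the signal threshold in Theorem \ref{thm:2}(b) are optimal in the same sense.

\section{Conclusion and Discussion}\label{sec:4}

Under heavy tails, memory and sample size enter the minimax error only through their product. One algorithm attains this error for all tail indices at once.

Several questions remain. We have not optimized the factor $\Lambda$, which is large, and we report no numerical experiments. The algorithm needs bounds on $\alpha_x$ and $\beta_x$. The upper bounds cover all tensor responses, but the lower bound is proved only for scalar ones. Finally, we do not know the optimal rate when the memory exceeds $p^{\lfloor d/2\rfloor}$.

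\appendix

\section{Convergence Analysis of Robust Gradient Descent}

We write ``w.h.p.'' for an event whose conditional failure probability is at most $(nP)^Ce^{-\ell}$. There are at most $(nP)^C$ such events in a run, so our choice of $\ell$ gives total failure probability at most $(nP)^{-10}$. Under the sample size conditions, every sketch has at most $n$ rows, and every matrix has dimensions at most $(nP)^2\le e^\ell$.

We use three standard results. In the first two, $\bar Z$ is the mean of $m$ i.i.d.\ copies of $Z$, and $\|Z\|\le L$.
\begin{itemize}
\item \emph{Matrix Bernstein} \cite{Tro}. If $Z$ is a $D_1\times D_2$ matrix and $\|\E ZZ^\top\|,\|\E Z^\top Z\|\le V$, then $\|\bar Z-\E Z\|\le C(\sqrt{V\ell/m}+L\ell/m)$ with probability at least $1-(D_1+D_2)e^{-\ell}$.
\item \emph{Bousquet's inequality} \cite{Bou}. If $Z$ is a vector and $\E\langle Z,u\rangle^2\le V$ for unit $u$, then $\|\bar Z-\E Z\|\le2\sqrt{\E\|Z\|^2/m}+\sqrt{2V\ell/m}+8L\ell/(3m)$ with probability at least $1-e^{-\ell}$.
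\item \emph{Quasi-optimality of the HOSVD} \cite{DDV}. For all $\cm A$, $\|\mathrm{HOSVD}(\cm A)-\cm A\|_\F\le\sqrt d\|\cm A-\cm A^*\|_\F$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:1}}

Say that epoch $j$ \emph{succeeds} if $\|\cm A^{(j+1)}-\cm A^*\|_\F\le\varrho_{j+1}$. In the first three steps we consider an epoch that starts with error at most $\varrho$. The resource bounds are checked in Appendix \ref{app:D}.

\medskip\noindent\textit{Step 1.} (Regularity of the gradient)

The number $\eta$ does not depend on $\varrho$, and $1/\eta\le C(d)\chi\bar r^{d/2}$. Within an epoch, all ranks and subspace dimensions are at most $R=\bar r+CT_0\ell^2\eta^{-4}$. So there is $\Lambda_1=(\bar r\chi\ell)^{C(d)}$ such that $K\ge n/(\Lambda_1N)$ and $\xi\ge\alpha\varrho/\Lambda_1$. Suppose that
\begin{equation}\label{eq:star}
\varrho>\varrho_*:=4\Lambda_1\xi_*(K)/\alpha.
\end{equation}
Then $\nabla\cm L(\cm A^*;z)$ is $(K,\xi/4)$-regular.

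Let $\cm A$ be the current iterate, with $\Delta=\cm A-\cm A^*$ and $\|\Delta\|_\F\le\varrho$. Since $n\ge\Lambda N$, we have $\chi\alpha(2R)^{d/2}\varrho K^{-(q-1)/q}\le\xi/4$. By Assumption \ref{as:1}(b) and Lemma \ref{lem:reg}(a), $\nabla\cm L(\cm A;z)$ is $(K,\xi)$-regular. Assumption \ref{as:1}(a) gives $\|\cm G\|_\F\le2\beta\varrho=\Gamma$ for $\cm G=\cm G(\cm A)$. Thus Proposition \ref{prop:1} applies, with $C_1\eta\Gamma=\omega$. By Lemma \ref{lem:reg}(d), the truncated mean is w.h.p.\ within $14\xi\le\omega$ of $\Pi\cm G$.

\medskip\noindent\textit{Step 2.} (Descent)

Let $\Pi_k$ project onto the enlarged $V_k$. Since $\cm A\times_k\Pi_k^\perp=0$,
\[
\Delta-\Pi\Delta=\sum_{k=1}^d\cm D_k,\qquad\cm D_k=\Delta\times_{i<k}\Pi_i\times_k\Pi_k^\perp=-\cm A^*\times_{i<k}\Pi_i\times_k\Pi_k^\perp.
\]
Each $\cm D_k$ has norm at most $\varrho$ and ranks at most $\bar r$, and its mode-$k$ space is orthogonal to $V_k$. Expand it in orthonormal bases of its mode spaces. The coefficients have $\ell_1$ norm at most $\bar r^{d/2}\varrho$, so Proposition \ref{prop:1} gives $|\langle\cm G,\cm D_k\rangle|\le\bar r^{d/2}\varrho\omega$. By Assumption \ref{as:1}(a),
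\begin{align*}
\|\Delta-\Pi\cm G/\beta\|_\F^2&\le\|\Delta\|_\F^2-\frac2\beta\langle\cm G,\Delta\rangle+\frac{\|\cm G\|_\F^2}{\beta^2}+\frac{2d\bar r^{d/2}\varrho\omega}\beta\\
&\le\Big(1-\frac\alpha\beta\Big)\|\Delta\|_\F^2+\frac{\alpha c_d^2\varrho^2}{5\beta}\le\varrho^2.
\end{align*}
The error of the truncated mean adds at most $3\varrho\omega/\beta\le3\alpha c_d^2\varrho^2/(10\beta)$ to the squared norm. The next error $\Delta^+$ therefore satisfies
\[
\|\Delta^+\|_\F^2\le(1-\alpha/\beta)\|\Delta\|_\F^2+(\alpha/\beta)c_d^2\varrho^2/2.
\]

\noindent\textit{Step 3.} (One epoch)

By induction the error stays below $\varrho$, and after $T_0$ steps it is at most $c_d\varrho$. After the HOSVD it is at most $(1+\sqrt d)c_d\varrho=\varrho/2$. This tensor is within $3\varrho/2$ of $\cm A^{(j)}$, so it is accepted. Hence, under \eqref{eq:star}, the epoch succeeds w.h.p.

\medskip\noindent\textit{Step 4.} (Adaptation)

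Let $\varrho'\ge0$, and suppose that every epoch with $\varrho_j>\varrho'$ succeeds. Let $j$ be the first index with $\varrho_j\le\varrho'$, or $j=\ell$ if no smaller index has this property. Then $\cm A^{(j)}$ has error at most $\varrho_j$. The later epochs move it by at most $\sum_{i\ge j}3\varrho_i/2\le3\varrho_j$. Therefore
\begin{equation}\label{eq:adapt}
\|\widehat{\cm A}-\cm A^*\|_\F\le4\varrho'+2^{-\ell}\varrho_0.
\end{equation}
Take $\varrho'=\varrho_*$, and use that $\xi_*$ is nonincreasing. \qed

\subsection{Auxiliary Lemmas}

Let $h(x)=\min(x^2,|x|)$. Regularity says that $\E h(\langle g,u\rangle/(K\xi))\le1/K$ for all unit $u$.

\begin{lemma}\label{lem:reg}
\textup{(a)} Regularity is preserved by orthogonal projections and by increasing $K$ or $\xi$. A sum of two $(K,\xi)$-regular vectors is $(K,4\xi)$-regular. If $\|\langle g,u\rangle\|_{L^q}\le M$ for all unit $u$ and some $q\in(1,2]$, then $g$ is $(K,MK^{-(q-1)/q})$-regular.

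If $g$ is $(K,\xi)$-regular, then the following hold.

\textup{(b)} $\E h(\|\bm Qg\|/(K\xi))\le8/K$ for every linear map with $\|\bm Q\|_\F\le1$.

\textup{(c)} $\|\E[g1_\Omega]\|\le\xi(1+\sqrt{K\PP(\Omega)})$ for every event $\Omega$.

\textup{(d)} If $K_m\ge K$ in \eqref{eq:tm}, then $\|\mathrm{TM}_\xi(g)-\E g\|\le14\xi$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
Part (a) follows from the definition and from the inequalities $h((x+y)/4)\le(h(x)+h(y))/2$ and $h(x)\le|x|^q$.

For (b), let $\ga$ be an independent standard Gaussian vector. Since $h(tx)\le(1+t^2)h(x)$,
\[
\E h\big(\langle g,\bm Q^\top\ga\rangle/(K\xi)\big)\le(1+\E\|\bm Q^\top\ga\|^2)/K\le2/K.
\]
Given $g$, we have $|\langle\bm Qg,\ga\rangle|\ge\|\bm Qg\|$ with probability at least $1/4$. This proves (b).

For (c), put $x=\langle g,u\rangle$. Then $\E|x|1\{|x|>K\xi\}\le\xi$ and $\E x^21\{|x|\le K\xi\}\le K\xi^2$. Apply Cauchy--Schwarz to the second part.

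For (d), we may assume $K=K_m$. Let $Z$ be the variable in \eqref{eq:tm}. Part (b) with $\bm Q=\bm I/\sqrt D$ gives $\PP(Z\ne g)\le8/K$ and $\E\|Z\|^2\le8K\xi^2D$. By (c), $\|\E Z-\E g\|\le(1+\sqrt8)\xi$. For $|x|\le K\xi\sqrt D$ we have $x^2\le\sqrt D\min(x^2,K\xi|x|)$, so $\E\langle Z,u\rangle^2\le K\xi^2\sqrt D$. Bousquet's inequality bounds the deviation by $(2\sqrt8+\sqrt2+8/3)\xi$. The total is less than $13.6\xi$.
\end{proof}

The next lemma is the stable-rank bound of \cite{CNW}, in a form suited to our sketches. Write $\sn{\bm F}^2=\|\bm F\|^2+\|\bm F\|_\F^2/s$.

\begin{lemma}\label{lem:sk}
Let $\bm S$ be an $(s,\theta)$-sketch with $\theta\le1$, and let $\bm F$ be independent of $\bm S$. Then w.h.p.
\[
\|\bm F^\top(\bm S^\top\bm S-\bm I)\bm F\|\le\theta\sn{\bm F}^2,\qquad\|\bm S\bm F\|_\F\le2\|\bm F\|_\F,\qquad\sn{\bm S\bm F}\le2\sn{\bm F}.
\]
\end{lemma}

\begin{proof}
Assume $\sn{\bm F}=1$. The matrix $\bm F^\top\bm S^\top\bm S\bm F$ is the mean of $s'$ copies of $\bm x\bm x^\top$, where $\bm x=\bm F^\top\boldsymbol\sigma$ and $\boldsymbol\sigma$ is one vector of signs. For $j\le2\ell$, $\|\bm x\|^{2j}$ is a polynomial of degree at most $4\ell$ in the signs. So the Khintchine and Minkowski inequalities give $\|\,\|\bm x\|^2\|_{L^j}\le2j\|\bm F\|_\F^2\le2js$.

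Put $L=4e\ell s$. Taking $j=2\ell$ gives $\PP(\|\bm x\|^2>L)\le e^{-2\ell}$. Taking $j=2$ then gives $\E\|\bm x\|^21\{\|\bm x\|^2>L\}\le4se^{-\ell}\le\theta/2$. Matrix Bernstein for $\bm x\bm x^\top1\{\|\bm x\|^2\le L\}$, with $V=L$, bounds the remaining deviation by $\theta/2$. This proves the first claim. Applying it to each column gives $\|\bm S\bm F\|_\F^2\le3\|\bm F\|_\F^2$, and the other two claims follow.
\end{proof}

\begin{lemma}\label{lem:pow}
Let $c_0=10^{-3}$. Let $\bm B\succeq0$ have dimension at most $e^\ell$, and let fixed matrices satisfy $\|\bm B_i-\bm B\|\le c_0\|\bm B\|/\ell$. Put $\bm y=\bm B_\ell\cdots\bm B_1\ga$, $\bar{\bm y}=\bm B^\ell\ga$, $t=\tr\bm B^{2\ell}$ and $\Phi=\tr\bm B^{2\ell+1}$. Then
\[
\E\|\bm y-\bar{\bm y}\|^2\le4c_0^2t,\qquad\E\|\bm y\|^2\le2t,\qquad\|\bm B\|t\le2\Phi.
\]
Moreover, $\PP(\|\bm F\bar{\bm y}\|^2\ge\|\bm F\bm B^\ell\|_\F^2/2)\ge1/12$ for every fixed $\bm F$.
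\end{lemma}

\begin{proof}
In the Schatten norm, $\|\bm B_i-\bm B\|_{2\ell}\le\sqrt e\,c_0\|\bm B\|_{2\ell}/\ell$, and $\|\bm B\|_{2\ell}^\ell=\sqrt t$. Expanding the product and using H\"older's inequality,
\[
\|\bm B_\ell\cdots\bm B_1-\bm B^\ell\|_\F\le\{(1+\sqrt e\,c_0/\ell)^\ell-1\}\sqrt t\le1.7c_0\sqrt t.
\]
This gives the first two bounds. For the third, $t\le\sqrt e\,\Phi^{2\ell/(2\ell+1)}$ by H\"older's inequality, and $\|\bm B\|\le\Phi^{1/(2\ell+1)}$. The last claim is the Paley--Zygmund inequality, since $\E\|\bm F\bar{\bm y}\|^4\le3(\E\|\bm F\bar{\bm y}\|^2)^2$.
\end{proof}

\section{Properties of Robust Gradient Estimators}

\subsection{Proof of Proposition \ref{prop:1}}

The sample and dimension counts are immediate from Algorithm \ref{alg:2}. Scale so that $\Gamma=1$, and put $v=32K\xi^2N$. We write $\E_g$ for the expectation over a fresh copy of $g$, with everything else fixed. The proof has five steps.

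\medskip\noindent\textit{Step 1.} (The sketch controls every filtered variance)

Let $w_0$ be the initial weight and $\bm C_0=\E_g[w_0\bm H^2]$. Lemma \ref{lem:reg}(b) gives $\PP(w_0=0)\le8/K$ and $\tr\bm C_0\le16K\xi^2P\le sv$. Hence $\bm F=\bm C_0^{1/2}(\bm C_0+v\bm I)^{-1/2}$ has $\sn{\bm F}^2\le2$. By Lemma \ref{lem:sk}, w.h.p.\ $\bm F^\top(\bm I-\bm S_0^\top\bm S_0)\bm F\preceq\bm I/2$, that is,
\[
\bm C_0\preceq2\bm C_0^{1/2}\bm S_0^\top\bm S_0\bm C_0^{1/2}+v\bm I.
\]
If $0\preceq\bm C\preceq\bm C_0$, then $\bm C^{1/2}=\bm C_0^{1/2}\bm R$ for some $\bm R$ with $\|\bm R\|\le1$. Conjugating by $\bm R$ gives
\begin{equation}\label{eq:lift}
\|\bm C\|\le2\|\bm S_0\bm C\bm S_0^\top\|+v\qquad\text{for all }0\preceq\bm C\preceq\bm C_0.
\end{equation}
This bound is uniform in $\bm C$, so it applies to weights that depend on $\bm S_0$.

\medskip\noindent\textit{Step 2.} (Bias of the filter)

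By Lemma \ref{lem:sk}, w.h.p.\ the two column blocks of $\bm S_0$ have squared norms at most $2P_1/s$ and $2P_2/s$. Fix such an $\bm S_0$, and put $\bm J=\bm H\bm S_0^\top$. For unit $\bm y$, the linear map $g\mapsto\bm J\bm y$ has squared Frobenius norm at most $P_1(2P_2/s)+P_2(2P_1/s)=4N$. Lemma \ref{lem:reg}(b) therefore gives
\begin{equation}\label{eq:probe}
\PP_g(\|\bm J\bm y\|>2K\xi\sqrt N)\le8/K,\qquad\E_g\|\bm J\bm y\|^21\{\|\bm J\bm y\|\le2K\xi\sqrt N\}\le v.
\end{equation}
So the final weight has $\PP_g(w=0)\le8(T_1+1)/K$. By Lemma \ref{lem:reg}(c),
\begin{equation}\label{eq:bias}
\|\E_g[wg]-\E g\|_\F\le C\ell\xi=C\eta.
\end{equation}
We also record that $w_0\|\bm J\|^2\le K^2\xi^2P\cdot4N/s\le KNv$.

\medskip\noindent\textit{Step 3.} (Variance after filtering)

Consider a round that changes $w$ to $w'$. Put $\bm B=\E_g[w\bm J^\top\bm J]$ and $\bm B'=\E_g[w'\bm J^\top\bm J]\preceq\bm B$. Let $\Phi$ and $\Phi'$ be the traces of their $(2\ell+1)$-th powers, so that $\Phi'\le\Phi$ always.

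Suppose that $\|\bm B\|>10^3v$. Apply matrix Bernstein with $L=KN\|\bm B\|$ and $V=KN\|\bm B\|^2$. With probability at least $1/2$, all $\ell$ batch means satisfy the hypothesis of Lemma \ref{lem:pow}. Fix such batches.

If $\bm u$ is a unit eigenvector of $\bm B'$ with eigenvalue $\mu$, then $\bm u^\top\bm B^{2\ell}\bm u\ge(\bm u^\top\bm B\bm u)^{2\ell}\ge\mu^{2\ell}$. Hence
\[
\Phi'\le\tr(\bm B^{2\ell}\bm B')=\E_g\big[w'\|\bm J\bm B^\ell\|_\F^2\big].
\]
For each $g$,
\[
w'\|\bm J\bm B^\ell\|_\F^2\le2w'\|\bm J\bar{\bm y}\|^2+w\|\bm J\bm B^\ell\|_\F^2\,1\{\|\bm J\bar{\bm y}\|^2<\|\bm J\bm B^\ell\|_\F^2/2\}.
\]
By \eqref{eq:probe}, $\bm y^\top\bm B'\bm y\le v\|\bm y\|^2$. Therefore
\[
\E_g[w'\|\bm J\bar{\bm y}\|^2]=\bar{\bm y}^\top\bm B'\bar{\bm y}\le2v\|\bm y\|^2+2\|\bm B\|\|\bm y-\bar{\bm y}\|^2.
\]
Averaging over $\ga$ and using Lemma \ref{lem:pow},
\[
\E_{\ga}\Phi'\le8vt+16c_0^2\|\bm B\|t+\tfrac{11}{12}\Phi\le\tfrac{23}{24}\Phi.
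\]
Averaging also over the batches, $\E\Phi'\le\frac{47}{48}\Phi$ whenever $\|\bm B\|>10^3v$.

Initially $\Phi\le e^\ell(KNv)^{2\ell+1}\le e^{\ell(2\ell+2)}v^{2\ell+1}$. The norm $\|\bm B\|$ never increases. By Markov's inequality, it still exceeds $10^3v$ after $T_1$ rounds with probability at most $(47/48)^{T_1}e^{\ell(2\ell+2)}\le e^{-\ell}$. With \eqref{eq:lift}, the final weight satisfies, w.h.p.,
\begin{equation}\label{eq:var}
\|\E_g[w\bm H^2]\|\le Cv.
\end{equation}

\noindent\textit{Step 4.} (Search)

Fix the final weight $w$, and let $\bm M=\E_g[w\bm H]$. By \eqref{eq:bias}, $\|\bm M\|_\F\le C$. Let $\bm E$ be the difference between a later batch mean of $w\bm H$ and $\bm M$. Apply matrix Bernstein to $w\bm H$ using \eqref{eq:var}, and to its vectorization using $\tr\bm C_0\le sv$. In both cases we may take $L=2K\xi N$. This gives, w.h.p.,
\[
\sn{\bm E}\le C\xi\sqrt{KN\ell/m}\le c\eta^2/\ell,
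\]
where $c$ is as small as we wish if the constant in $m$ is large.

The matrices $\bm M$ and $\bm E$ are independent of $\bm S_1$ and $\bm S_2$. Put $\widetilde{\bm M}=\bm S_2\bm M\bm S_1^\top$. Applying Lemma \ref{lem:sk} first to $\bm S_1$ and then to $\bm S_2$, we obtain w.h.p., for all batches,
\[
\|\bm M\bm S_1^\top\|_\F,\ \|\widetilde{\bm M}\|_\F\le C,\qquad\|\bm E\bm S_1^\top\|,\ \|\bm S_2\bm E\bm S_1^\top\|\le4c\eta^2/\ell,
\]
and, for all unit $\bm x,\bm x'$,
\begin{equation}\label{eq:emb}
\|\bm M\bm x\|^2\le\|\bm S_1\bm M\bm x\|^2+C\eta^2,\qquad\|\bm M\bm S_1^\top\bm x'\|^2\le\|\widetilde{\bm M}\bm x'\|^2+C\eta^2.
\end{equation}
Fix the batches and the sketches.

In a given round, let $\bm B=\Pi\widetilde{\bm M}^\top\widetilde{\bm M}\Pi$. If $\|\bm B\|>\eta^2$, then $\|\bm B_i-\bm B\|\le c_0\|\bm B\|/\ell$. By Lemma \ref{lem:pow} and Markov's inequality, with probability at least $1/12-2/48=1/24$,
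\[
\|\bm B^{1/2}\bar{\bm y}\|^2\ge\|\bm B\|t/4,\qquad\|\bm y\|^2\le96t,\qquad\|\bm y-\bar{\bm y}\|^2\le192c_0^2t.
\]
In that case, appending $\bm y$ lowers $\tr\bm B$ by $\bm y^\top\bm B\bm y/\|\bm y\|^2\ge\eta^2/500$. The trace starts below $C$, and neither $\tr\bm B$ nor $\|\bm B\|$ ever increases. So this can happen at most $C/\eta^2$ times. A binomial tail bound shows that w.h.p.\ $\|\widetilde{\bm M}\Pi\|\le\eta$ after $T_2$ rounds.

The second inequality in \eqref{eq:emb} now gives $\|\Pi\bm S_1\bm M\|=\|\bm M\bm S_1^\top\Pi\|\le C\eta$. The first then gives
\begin{equation}\label{eq:range}
\|\bm M\bm x\|\le\|\bm W^\top\bm S_1\bm M\bm x\|+C\eta\qquad\text{for all unit }\bm x.
\end{equation}

\noindent\textit{Step 5.} (Extraction)

By Step 4, $\|\bm Z-\bm M\bm S_1^\top\bm W\|\le4c\eta^2/\ell$. Since $\bm Z$ has at most $T_2$ columns, $\|\bm Z\|_\F\le C$. A unit vector $\bm u_k\perp V_k$ has $\bm R_k\bm F_k\bm u_k=0$. So Lemma \ref{lem:sk} with $s=1$ gives, w.h.p., $\|\bm F_k\bm u_k\|\le C\eta$ for all such vectors.

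Suppose that $k\in I$; the other case is symmetric. Let $\bm x$ be $\otimes_{i\in I}\bm u_i$ followed by $P_2$ zeros. The vector $\bm Z^\top\bm x$ is a contraction of $\bm F_k\bm u_k$ with unit vectors, so $\|\bm Z^\top\bm x\|\le C\eta$. By \eqref{eq:range},
\[
|\langle\E_g[wg],\bm u_1\circ\cdots\circ\bm u_d\rangle|\le\|\bm M\bm x\|\le C\eta.
\]
Together with \eqref{eq:bias}, this proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:2}}

\noindent\textit{Step 1.} (Global epochs)

The map $\Sigma\cm B=\E[\cm X\circ\langle\cm B,\cm X\rangle]$ is self-adjoint with spectrum in $[\alpha,\beta]$, and $\cm G(\cm A)=\Sigma\Delta$. This gives Assumption \ref{as:1}(a).

Let $\Delta$ have ranks at most $R$. Expanding it into at most $R^d$ orthogonal rank-one terms shows that $\|\langle\Delta,\cm X\rangle\|_\F$ has $L^{2+2\lambda}$ norm at most $R^{d/2}M_x^{1/(2+2\lambda)}\|\Delta\|_\F$. For unit $\cm B$, the variable $\|\langle\cm B,\cm X\rangle\|_\F$ has $L^2$ norm at most $\sqrt\beta$. By H\"older's inequality,
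\begin{equation}\label{eq:mult}
\|\langle\cm X\circ\langle\Delta,\cm X\rangle,\cm B\rangle\|_{L^q}\le\chi\alpha R^{d/2}\|\Delta\|_\F.
\end{equation}
This is Assumption \ref{as:1}(b). Finally, $\xi_*(K)\le\nu K^{-\ex}$.

Suppose that $n\ge\Lambda N$. By the proof of Theorem \ref{thm:1}, a global epoch that starts with error at most $\varrho$ succeeds w.h.p.\ when $\varrho>\varrho_*$. If the exponent in $\Lambda$ is large enough, then $\varrho_*\le\bar\varrho/(3a)$.

\medskip\noindent\textit{Step 2.} (Distance to the tangent space)

Consider a local epoch that starts with $\|\Delta\|_\F\le\varrho$. By Weyl's inequality, $\us\ge a\varrho$. Let $\Pi_k$ and $\Pi_k^*$ project onto the mode-$k$ spaces of $\cm A$ and $\cm A^*$, and put $\bm D_k=\Pi_k^\perp\Pi_k^*$. Since $\|\Pi_k^\perp\cm A^*_{(k)}\|\le\varrho$, we have $\|\bm D_k\|\le\varrho/\us$. Moreover,
\[
\cm A^*=\cm A^*\times_{k=1}^d\Pi_k+\sum_k\cm A\times_k\bm D_k-\sum_k\Delta\times_{i<k}\Pi_i\times_k\bm D_k.
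\]
The first two terms and $\cm A$ itself lie in $\mathbb T(\cm A)$. Hence
\begin{equation}\label{eq:curv}
\|\Delta-\Pi\Delta\|_\F\le d\varrho^2/\us\le c_d\alpha\varrho/(4\beta).
\end{equation}

\noindent\textit{Step 3.} (Local epochs)

Suppose that $n\ge\Lambda\deff$ and
\begin{equation}\label{eq:loccond}
\varrho\ge C_2\nu_{\varrho/\us}\,e_n.
\end{equation}
Let $\cm H$ have ranks at most $2\bar r$ and norm at most $2\varrho$. By \eqref{eq:mult} and Lemma \ref{lem:reg}(a), $\Pi(\cm X\circ\langle\cm H,\cm X\rangle)$ is $(K_m,\xi/4)$-regular for both batch sizes $m$ of the epoch. For $m=\lfloor n/(2\ell)\rfloor$, we have $K_m\ge cn/(\ell(\deff+\ell^2))$. So \eqref{eq:loccond} makes $\Pi(\cm X\circ\cm E)$ $(K_m,\xi/4)$-regular if $C_2$ is large. By Lemma \ref{lem:reg}(d), every truncated mean in the epoch has error at most $14\xi$ w.h.p., as long as $\|\cm H_t\|_\F\le2\varrho$.

Let $x_t=\|\cm H_t-\Pi\Delta\|_\F$, so that $x_0\le\varrho$. From \eqref{eq:local} and \eqref{eq:curv},
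\[
x_{t+1}\le\Big(1-\frac\alpha\beta\Big)x_t+\|\Delta-\Pi\Delta\|_\F+\frac{28\xi}\beta\le\Big(1-\frac\alpha\beta\Big)x_t+\frac\alpha\beta\cdot\frac{c_d\varrho}2.
\]
By induction, $x_t\le\varrho$ and $\|\cm H_t\|_\F\le2\varrho$ for all $t$. Also $x_{T_0}\le3c_d\varrho/4$. With \eqref{eq:curv}, this gives $\|\cm A-\cm H_{T_0}-\cm A^*\|_\F\le c_d\varrho$. The epoch succeeds, as in Step 3 of the proof of Theorem \ref{thm:1}.

\medskip\noindent\textit{Step 4.} (Conclusion)

We argue by induction over the epochs and apply \eqref{eq:adapt}. Since $N\ge\bar p$, the condition $n\ge\Lambda N$ implies the sample size condition of Step 3, and $C_2\nu e_n\le\bar\varrho/4$.

For (a), every epoch with $\varrho_j>\bar\varrho/4$ succeeds, whether it is global or local.

For (b), consider an epoch with $\varrho_j>C_2\nu_\delta e_n$. If it is global, then Weyl's inequality gives $\varrho_j>\us/(3a)\ge\varrho_*$, so it succeeds. If it is local, then either $\varrho_j\ge C_2\nu e_n$ or $\varrho_j/\us\le\delta$. In both cases \eqref{eq:loccond} holds, so it succeeds.

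For (c), every such epoch is local because $\varrho_j\le\us/(3a)$, and the same argument applies. \qed

\section{Proof of Theorem \ref{thm:3}}

\noindent\textit{Step 1.} (Construction)

Let $\pi=\min\{1,P/(16Tbn)\}$ and $L=\nu_0\pi^{-1/(1+\epsilon)}/2$. Number the entries of $\cm X$ as $X_1,\dots,X_P$. Under $\PP_0$, the response $y$ is independent of $\cm X$. It equals $0$ with probability $1-\pi$, and $\pm L$ with probability $\pi/2$ each. Under $\PP_j$, one observation has density $1+\mathrm{sgn}(y)X_j/2$ with respect to $\PP_0$.

The law of $\cm X$ is the same under all these measures, and $\E_j[y\mid\cm X]=\sigma X_j$ with $\sigma=\pi L/2=\nu_0\pi^{\ex}/4$. So $\PP_j$ is a model \eqref{eq:model} whose tensor $\cm A_j^*$ has a single nonzero entry $\sigma$, and hence rank one. Given $\cm X$, the noise has $L^{1+\epsilon}$ norm at most $2L\pi^{1/(1+\epsilon)}=\nu_0$.

\medskip\noindent\textit{Step 2.} (Information in the memory)

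Fix the seed. Let $\mathsf M$ be the list of all $Tn$ states, and put $U_{ij}=\mathrm{sgn}(y_i)X_{ij}$. Each event $\{\mathsf M=\mathsf m\}$ is a product set in $(z_1,\dots,z_n)$. The observations therefore remain independent given $\mathsf M$, and
\[
\frac{\PP_j(\mathsf M)}{\PP_0(\mathsf M)}=\prod_{i=1}^n\big(1+\tfrac12\E_0[U_{ij}\mid\mathsf M]\big).
\]
We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and $\E_0U_{ij}=0$. So the divergence $\mathrm{KL}_j=\mathrm{KL}(\PP_0^{\mathsf M}\|\PP_j^{\mathsf M})$ satisfies
\[
\mathrm{KL}_j\le\tfrac14\sum_i\E_0\big(\E_0[U_{ij}\mid\mathsf M]\big)^2.
\]

Let $\mathsf N$ consist of all responses, together with the covariates of the observations with $y_i=0$. Under $\PP_0$ and given $\mathsf N$, the $U_{ij}$ with $y_i\ne0$ are independent uniform signs, and the others vanish. By the Jensen and Pinsker inequalities, each summand above is at most $2I(U_{ij};\mathsf M\mid\mathsf N)$. By independence, these mutual informations sum over $i,j$ to at most $H(\mathsf M\mid\mathsf N)$.

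Given $\mathsf N$, the list $\mathsf M$ is determined by the states that immediately follow observations with $y_i\ne0$. Hence $H(\mathsf M\mid\mathsf N)\le\pi nTb\log2$, and
\[
\frac1P\sum_{j=1}^P\mathrm{KL}_j\le\frac{\pi nTb}{2P}\le\frac1{32}.
\]

\noindent\textit{Step 3.} (Conclusion)

The events $\Omega_j=\{\|\widehat{\cm A}-\cm A_j^*\|_\F<\sigma/2\}$ are disjoint. By Pinsker's inequality and concavity,
\[
\frac1P\sum_j\PP_j(\Omega_j)\le\frac1P+\frac18<\frac12.
\]
This bound survives averaging over the seed, so $\PP_j(\Omega_j)<1/2$ for some $j$. Finally, $16^{-\ex}\ge1/4$ gives the stated constant. \qed

\section{Implementation}\label{app:D}

\noindent\textit{Memory and time.} The iterate is kept in Tucker form with ranks at most $\Lambda$, and its HOSVD is computed from the core. Algorithm \ref{alg:2} stores the sketch seeds, the $T_1$ vectors that define $w$, the matrix $\bm W$, and the matrices $\bm R_k\bm F_k$. These take $\Lambda(s+\bar p)$ numbers in all. The signs of a sketch come from a random polynomial of degree less than $4\ell$ over a binary field, so each entry costs $\mathrm{poly}(\ell)$ operations.

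For each observation, we compute $\|g\|_\F$ and at most $\Lambda$ vectors of the form $\bm H\bm S^\top\bm y$. We need only the norm of such a vector, or its product with a sketch. It can therefore be produced in groups of $s$ coordinates. Each of the $\lceil P_1/s\rceil$ groups in the upper block costs $\Lambda sP_2$ operations, including the recomputation of the entries of $\bm S^\top\bm y$. The lower block is symmetric. Multiplying by a sketch costs $\Lambda s(P_1+P_2)$. The total is $\Lambda P$.

Projecting onto $V_1\otimes\cdots\otimes V_d$ or $\mathbb T(\cm A)$ also costs $\Lambda P$ operations, with $\Lambda\bar p$ numbers of storage. In model \eqref{eq:model}, an entry of the gradient costs $\Lambda$ operations once $\cm X$ has been contracted with the factors.

\medskip\noindent\textit{Finite precision.} To meet Definition \ref{def:mem}, let the state be the list of all batch sums accumulated so far. Everything else is a function of this list and the seed. A run has at most $\Lambda$ batches, and each sum has at most $\Lambda(s+\bar p)$ coordinates.

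In each epoch, scale the gradients so that $\Gamma=1$, and normalize every vector before a batch mean is applied to it. Because of the truncation, all summands are then bounded by $e^{C\ell}$. Round their coordinates to multiples of $e^{-C'\ell}$ for a large $C'$. Each coordinate of a sum now takes $O(\ell)$ bits, so the state has $\Lambda(s+\bar p)$ bits.

Rounding enters the proofs in three places.
\begin{itemize}
\item In Lemma \ref{lem:reg}(d), it adds less than $0.4\xi$, so the constant $14$ is unchanged.
\item In Step 5 of the proof of Proposition \ref{prop:1}, the identity $\bm R_k\bm F_k\bm u_k=0$ becomes $\|\bm R_k\bm F_k\bm u_k\|\le\eta$, which suffices.
\item Whenever Lemma \ref{lem:pow} is used, $\|\bm B\|\ge\min(v,\eta^2)\ge e^{-\ell}$. Rounding then changes each $\bm B_i$ by a matrix that may depend on $\ga$ but has norm at most $e^{-2\ell}\|\bm B\|$. This moves $\bm y$ by at most $2\ell e^{-2\ell}\|\bm B\|^\ell\|\ga\|$, whose $L^2$ norm is less than $0.3c_0\sqrt t$. The lemma therefore holds as stated.
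\end{itemize}
Theorems \ref{thm:1} and \ref{thm:2} thus remain valid for the rounded algorithm.

\end{document}
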